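\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hY}{\hat{\mathcal{Y}}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Vup}{\overline{V}_n}
\newcommand{\Vlo}{\underline{V}_n}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Minimax Excess Risk\\ Without Compactness or Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information-theoretic bounds for Bayesian learning become frequentist guarantees when the minimax excess risk equals the worst-case Bayesian excess risk. Hafez-Kolahi, Moniri and Kasaei proved this equality for families of distributions that are compact in total variation. In this paper compactness is removed, and neither a dominating measure nor a finitely additive prior takes its place. We show that if a medial limit exists, as it does under the continuum hypothesis or Martin's axiom, then the equality holds for every Borel or analytic family, subject to a condition on the loss or the labels that is automatic in classification. We also prove the converse: the equality for one explicit binary classification problem implies that a medial limit exists. The general minimax theorem is therefore equivalent to this axiom and independent of ZFC. Without any extra axiom, we obtain the equality in two settings that extend the compact one. Finally, we extend the information-theoretic bounds to these families and disprove a conjecture of the same authors on VC classes.
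\end{abstract}

\begin{IEEEkeywords}
excess risk, minimax theorems, nondominated models, medial limits, information-theoretic bounds.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{E}{xcess} risk is the price a learner pays for not knowing the distribution of the data. When that distribution is drawn from a known prior, the price is controlled by a conditional mutual information \cite{XR,RD}. A frequentist asks for more, namely one algorithm that does well under every distribution in a family. Hafez-Kolahi, Moniri and Kasaei \cite{HMK} linked the two settings by a minimax theorem: if the family is compact in total variation, then the minimax excess risk is the supremum of the Bayesian excess risks.

This compactness is a strong requirement. In distribution-free learning the law of the input is arbitrary. On an uncountable domain the family is then not compact, and it does not even have a dominating measure. Thresholds on the real line are already an example.

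Statistical decision theory offers two kinds of alternatives. The first keeps the game and restricts the family, by domination \cite{Wald,LeCam}, by a localized form of domination \cite{KK}, or by compactness \cite{DRS,LRR}. The second allows any family and changes the game. Le Cam \cite{LeCam} admits generalized procedures, which need not be functions of the sample. Duanmu, Roy and Schrittesser \cite{DRS} admit nonstandard or finitely additive priors, and the recent characterization of testable hypotheses by Larsson, Ruf and Ramdas \cite{LRR} uses finitely additive measures. Bayesian information bounds, however, are statements about ordinary priors.

We determine when the original game, with measurable algorithms and countably additive priors, has a value for all analytic families. This happens if and only if a \emph{medial limit} exists. Medial limits are an established tool for nondominated models, and our proof of sufficiency builds on their use in \cite{Tal,Nutz,BCK}. To our knowledge, the resulting minimax theorem and its converse are new. The converse rests on an amplification lemma, which turns a predictor that is slightly better than a coin toss into an exact medial limit.

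Two further minimax theorems need only the usual axioms of set theory (ZFC). One strictly contains the theorem of \cite{HMK} on standard Borel spaces. The other covers every analytic classification problem when the learner has unlimited unlabeled data. As applications, we extend the information-theoretic bounds of \cite{HMK}, and we show that the logarithm in their bound for VC classes, conjectured there to be removable, is necessary.

All proofs are collected in the appendix.

\section{Notations and preliminaries}
The input space $\cX$, the label space $\cY$ and the prediction space $\hY$ are standard Borel, and $\cZ=\cX\times\cY$. We write $\Delta(E)$ for the Borel probability measures on $E$, with the weak topology. A set is \emph{analytic} if it is a Borel image of a Borel set. A map is \emph{universally measurable} if it is measurable for the completion of every Borel probability measure. Such maps are closed under composition and under integration against Borel kernels, and Fubini's theorem holds for them \cite[Sec.~7.7]{BS}. The Jankov--von Neumann theorem states that an analytic subset of a product contains the graph of a universally measurable map defined on its projection \cite[Thm.~18.1]{Kechris}. Logarithms are natural, and $h_2$ is the binary entropy.

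A learning problem consists of a Borel loss $\ell:\hY\times\cY\to[0,B]$ and a nonempty analytic family $\cW\subseteq\Delta(\cZ)$. The input marginal of $w\in\cW$ is $w_X$. For $n\ge0$, the learner observes $S=(Z^n,X)\in\cS=\cZ^n\times\cX$ and predicts $Y$, where $(S,Y)$ has law $Q_w=w^{\otimes(n+1)}$. The test input in an observation $s$ is always denoted by $x$.

An \emph{algorithm} is a universally measurable map $A:\cS\to\Delta(\hY)$. Sampling from $A(s)$ with a uniform seed makes it a mixed strategy over deterministic algorithms. Put
\[
g_A(s,y)=\int\ell(a,y)\,A(s)(da),\qquad R(A,w)=\int g_A\,dQ_w,\qquad e(A,w)=R(A,w)-R^*(w),
\]
where $R^*(w)$ is the infimum of $\EX_w[\ell(f(X),Y)]$ over Borel $f:\cX\to\hY$. A \emph{prior} is a countably additive Borel probability measure on $\cW$.

A \emph{generalized limit} is a linear functional $\Lambda$ on the bounded real sequences with $\Lambda(t)\le\limsup_kt_k$. Let $\cT=[0,1]^\N$. A generalized limit is a \emph{medial limit} if it is universally measurable on $\cT$ and
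\begin{equation}\label{eq:medial}
\int\Lambda(t)\,\rho(dt)=\Lambda\Big(\Big(\int t_k\,\rho(dt)\Big)_{k}\Big)\qquad\text{for all }\rho\in\Delta(\cT).
\end{equation}
Hence the pointwise medial limit of a uniformly bounded sequence of universally measurable functions is universally measurable, and this limit commutes with integration. Medial limits exist under the continuum hypothesis, by work of Mokobodzki and of Christensen (see \cite{Meyer,Larson}), and under Martin's axiom \cite{Normann}. Larson \cite{Larson} proved that their nonexistence is also consistent with ZFC.

\section{Game of excess risk over general families}
The two orders of play give the values
\[
\Vup=\inf_A\sup_{w\in\cW}e(A,w),\qquad
\Vlo=\sup_{\pi}\inf_A\EX_{W\sim\pi}[e(A,W)],
\]
where $\pi$ ranges over priors. We always have $\Vlo\le\Vup$, and the game \emph{has a value} if they are equal.

Some condition on the loss or the labels is needed even for countable families, as the game of naming the larger integer shows. Let $\cX$ be a point, $\cY=\hY=\N$, $\ell(a,y)=\one\{a<y\}$, and $\cW=\{\frac n{n+1}\delta_1+\frac1{n+1}\delta_m:m\ge2\}$. Large constant predictions give $\Vlo=0$. The training sample consisting only of ones gives $\Vup\ge1/(e(n+1))$, by letting $m\to\infty$. We exclude this escape of mass by either of the following conditions.

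\smallskip\noindent
\textbf{(C)} $\hY$ is a compact metric space, and $\ell(\cdot,y)$ is continuous for each $y$.

\smallskip\noindent
\textbf{(U)} There is a Borel kernel $x\mapsto\nu_x\in\Delta(\cY)$ such that each $w\in\cW$ has a density $p_w$ with respect to $w_X\otimes\nu$, and
\begin{equation}\label{eq:UI}
\lim_{r\to\infty}\sup_{w\in\cW}w\{p_w>r\}=0 .
\end{equation}
Moreover, there are Borel maps $f_1,f_2,\ldots:\cX\to\hY$ such that, for every $w\in\cW$ and $w_X$-almost every $x$, the functions $\ell(f_j(x),\cdot)$ are $L^1(\nu_x)$-dense in $\{\ell(a,\cdot):a\in\hY\}$.

\smallskip
Condition (C) does not involve the family at all. Condition (U) accommodates arbitrary bounded losses, as Theorem~\ref{thm:when} will show.

\subsection{Minimax theorems without compactness}
Our main theorem is the following.

\begin{theorem}\label{thm:main}
Let $\cW$ be analytic, and let (C) or (U) hold. If a medial limit exists, then for every $n$,
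\[
\inf_A\sup_{w\in\cW}e(A,w)=\sup_\pi\inf_A\EX_{W\sim\pi}[e(A,W)] .
\]
Under (C), the infimum on the left is attained. Both statements remain true if $R^*$ is replaced by any bounded Borel function of $w$.
\end{theorem}

The proof in \cite{HMK} needs a topology in which the family is compact and all risks are continuous. Here we only need to merge a sequence of algorithms into one algorithm that is as good as the tail of the sequence. A capacitability argument then finds a prior that is nearly least favorable.

In two situations the merging can be done without a medial limit. Call the game \emph{informed} if the algorithm also receives $w_X$. This amounts to an infinite unlabeled sample, since $w_X$ is almost surely the limit of the empirical measures.

\begin{theorem}\label{thm:zfc}
Let $\cW$ be analytic, and let (C) or (U) hold. The following statements hold in ZFC, even if only Borel algorithms are allowed.

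(a) If $\cW$ is dominated by a $\sigma$-finite measure, then $\Vup=\Vlo$.

(b) Suppose that $w\ll w_X\otimes\nu$ for one Borel kernel $\nu$ and all $w\in\cW$, as is the case under (U) or for countable $\cY$. Then the informed game has a value, and this value is at most $\Vlo$.
\end{theorem}

Under (C), part (a) is classical \cite{Wald,LeCam}. Under (U), neither the family nor the prediction space has to be compact. Part (b) does not restrict the input marginals.

\subsection{Is the medial limit necessary?}
One classification problem answers this question. Let $\cX=\{\circ\}\cup\cT$, where $\circ$ is an isolated point. Let $\cY=\hY=\{0,1\}$, with the zero-one loss. For $j\ge1$ put $\epsilon_j=e^{-j-2}$. Call $(\rho,b)\in\Delta(\cT)\times\{0,1\}$ \emph{$j$-admissible} if
\[
\int|t_k-b|\,\rho(dt)\le\epsilon_j\qquad\text{for all but finitely many }k .
\]
In words, every sufficiently late feature predicts the label well on average. Define
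\[
\cW^\dagger=\Big\{\big(1-\tfrac1j\big)\delta_{(\circ,0)}+\tfrac1j\,\rho\otimes\delta_b\ :\ j\ge1,\ (\rho,b)\text{ is $j$-admissible}\Big\}.
\]
This family is a countable union of weakly compact sets, so it is Borel. It satisfies (C), and $R^*=0$ on it.

\begin{theorem}\label{thm:converse}
For the family $\cW^\dagger$ and every $n\ge0$, the following hold.

(a) $\Vlo\le e^{-2-2\sqrt n}<\dfrac1{2e(n+1)}$.

(b) If no medial limit exists, then $\Vup\ge\dfrac1{2e(n+1)}$.

(c) Every Borel algorithm satisfies $\sup_we(A,w)\ge\dfrac1{2e(n+1)}$.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:converse} together give the exact strength of the minimax theorem.

\begin{corollary}\label{cor:equiv}
The following are equivalent in ZFC: (i) a medial limit exists; (ii) $\Vup=\Vlo$ for all $n$ and all analytic families under (C) or (U); (iii) $\Vup=\Vlo$ for the family $\cW^\dagger$ and some $n$.
\end{corollary}

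In particular, if ZFC is consistent, it does not decide whether the minimax excess risk of $\cW^\dagger$ is $O(e^{-2\sqrt n})$ or $\Omega(1/n)$. The undecidability result of Ben-David et al.\ \cite{BD} has a different origin: their learners need not be measurable, and the answer depends on the size of the continuum. Part (c), which uses a category argument in the manner of Blackwell \cite{Blackwell}, shows that Theorem~\ref{thm:main} is false for Borel algorithms.

\subsection{Which problems are covered?}
Let $(\theta,x)\mapsto K_\theta(\cdot|x)\in\Delta(\cY)$ be Borel, with $\theta$ in an analytic set. The distribution-free family $\{P\otimes K_\theta\}$, with $P\in\Delta(\cX)$ arbitrary, is a Borel image of an analytic set and hence analytic. Condition (C) holds for finitely many predictions, and for the squared loss on a Euclidean ball. Theorem~\ref{thm:main} therefore covers distribution-free classification and bounded regression with any such model. For general losses we have the next result.

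\begin{theorem}\label{thm:when}
Condition (U) holds for every bounded Borel loss in each of the following cases.

(a) $\sup_{w\in\cW}\mathrm{KL}(w\|w_X\otimes\nu)<\infty$ for some $\nu\in\Delta(\cY)$.

(b) The members of $\cW$ have uniformly integrable densities with respect to some $\mu\in\Delta(\cZ)$.

\noindent A family that is compact in total variation is analytic and satisfies (b).
\end{theorem}

\subsection{Relation to earlier duality results}
Hypothesis testing gives the most direct comparison. Let $\mathcal P_0,\mathcal P_1\subseteq\Delta(\cX)$ be nonempty and analytic. Apply Theorem~\ref{thm:main} to the distributions $\frac12P_0\otimes\delta_0+\frac12P_1\otimes\delta_1$ with $P_i\in\mathcal P_i$, taking $n=0$ and zero in place of $R^*$. If a medial limit exists, we obtain
\begin{equation}\label{eq:testing}
\min_\varphi\Big(\sup_{P_0\in\mathcal P_0}\EX_{P_0}[\varphi]+\sup_{P_1\in\mathcal P_1}\EX_{P_1}[1-\varphi]\Big)=1-\inf d_{\mathrm{TV}}(\bar P_0,\bar P_1).
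\end{equation}
Here $\varphi$ ranges over universally measurable tests, and $\bar P_i$ over mixtures of $\mathcal P_i$ under countably additive priors. In \cite{LRR}, such an identity is proved with finitely additive measures for arbitrary hypotheses, and with countably additive ones for dominated or for convex weakly compact hypotheses.

The closest precursor of Theorem~\ref{thm:main} is Mokobodzki's separation of orthogonal measure-convex sets of measures, reported by Talagrand \cite{Tal}. It corresponds to the zero-error case of \eqref{eq:testing}. Nutz \cite{Nutz} used medial limits to pass to limits of hedging strategies. Bartl, Cheridito and Kupper \cite{BCK} combined them with Choquet's capacitability theorem to prove a duality for robust utility maximization, under closedness and tightness assumptions on the set of measures. The pairing of the two tools is taken from these works.

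\section{Information-theoretic consequences}
\subsection{Bounds on the minimax excess risk}
Let $I_n=\sup_\pi I(W;Y|X,Z^n)$. For $n\ge1$, this is at most $1/n$ times the capacity of the channel from $W$ to $Z^n$ \cite{XR}.

\begin{theorem}\label{thm:info}
Under the hypotheses of Theorem~\ref{thm:main} or of Theorem~\ref{thm:zfc}(a), the following hold.

(a) For the squared loss on $\cY=\hY=\{y\in\mathbb R^p:\|y\|^2\le B\}$, we have $\Vup\le2BI_n$.

(b) For a loss in $[0,B]$ with $R^*=0$ on $\cW$, we have $\Vup\le B(1-e^{-I_n})\le BI_n$.

(c) For any loss in $[0,B]$, we have $\Vup\le B\sqrt{I_n/2}$.

\noindent Under the hypotheses of Theorem~\ref{thm:zfc}(b), the same bounds hold for the value of the informed game.
\end{theorem}

This extends \cite[Thm.~6]{HMK}, which concerns compact parametric families with bounded densities. The Bayesian inequalities behind (a) and (c) are those of Xu and Raginsky \cite{XR}. In (b), the standard binary-divergence argument replaces the bound $3BI_n$ of \cite{HMK}. Its first inequality is an equality when $n=0$ and one of $q$ deterministic labels must be guessed.

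\subsection{The conjecture on VC classes}
Let $\cH$ be a class of binary functions of VC-dimension $D\ge1$, with an analytic parameter set and a Borel evaluation map. Let $\cW_\cH$ consist of all distributions under which $Y=h(X)$ for some $h\in\cH$. In \cite[Sec.~IV-D]{HMK} it is shown that $I(W;Y|X,Z^n)=O(D\log n/n)$, and the rate $O(D/n)$ is conjectured.\footnote{The conjecture is printed with $I(W;Y^n|X^n)$, which is nondecreasing in $n$. The surrounding discussion makes clear that $I(W;Y|X,Z^n)$ is meant.} The conjecture fails, even for a compact family and a fixed prior. No extra axiom is involved here.

\begin{theorem}\label{thm:vc}
(a) For every such class, every prior on $\cW_\cH$, and $n+1\ge2D$,
\[
I(W;Y|X,Z^n)\le\frac D{n+1}\log\frac{e(n+1)}D .
\]

(b) For every $D\ge1$ there are a class $\cH$ of VC-dimension $D$ and a countable family $\cW\subseteq\cW_\cH$, compact in total variation, such that
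\[
I_n\ge\frac1{4e}\,\frac D{n+1}\log\frac{n+1}D\qquad\text{whenever }n+1\ge2D .
\]
Moreover, one prior on $\cW$ satisfies $\limsup_nnI(W;Y|X,Z^n)=\infty$.
\end{theorem}

The quantity in question is the instantaneous information gain of Haussler, Kearns and Schapire \cite{HKS}. Part (a) follows at once from the one-inclusion graph bound \cite{HLW}, and shows that the order in (b) is exact. Fogel and Feder \cite{FF} found the order $D\log n/n$ for the leave-one-out log-loss regret on individual sequences. Part (b) is a counterpart for i.i.d.\ realizable data, based on the familiar class of singletons.

\section{A discussion about the assumptions}
\textbf{(1)} On standard Borel spaces, Theorems~\ref{thm:zfc}(a) and~\ref{thm:when} contain \cite[Thm.~1]{HMK}. They also contain \cite[Thm.~2]{HMK}, whose families are compact in total variation by Scheff\'e's lemma. The inclusion is strict: the densities on $[0,1]^2$ bounded by $2$ are uniformly integrable and not compact. Nonseparable sample spaces are not treated here.

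\textbf{(2)} Theorem~\ref{thm:main} also removes domination. It uses an extra axiom and non-Borel algorithms, and Theorem~\ref{thm:converse} shows that neither can be avoided. It is an existence result. Boundedness of the loss can be relaxed; see Theorem~\ref{thm:unbounded}.

\textbf{(3)} Theorem~\ref{thm:main} has a consequence that is free of the axiom. Consider a problem satisfying (C) or (U) whose definition quantifies over real numbers only. The continuum hypothesis can be forced without adding reals. This leaves $\Vlo$ unchanged, because by Lemma~\ref{lem:dense} it is determined by priors and Borel algorithms. In the extension, $\Vup=\Vlo$. So if ZFC proves $\Vup\ge u$ for a rational $u$, it also proves $\Vlo\ge u$. In this sense every provable minimax lower bound can be obtained from ordinary priors.

\section{Conclusion and future work}
The duality between minimax and Bayesian excess risk was extended from compact families to analytic ones, and the extension was shown to be equivalent to the existence of a medial limit. The information-theoretic bounds carry over, and their worst-case order for VC classes was determined. The family $\cW^\dagger$ is not distribution-free, so it remains to find out which distribution-free problems have a value with Borel algorithms and no unlabeled data. We also do not know whether, in the absence of medial limits, the gap $\Vup-\Vlo$ of one classification problem can stay bounded away from zero as $n$ grows.

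\appendix

We begin with an abstract minimax theorem, valid in ZFC. Its proof adapts Choquet's capacitability argument \cite{Choquet}.

\begin{theorem}\label{thm:abstract}
Let $\Theta$ be a nonempty analytic set, and let $\cC$ be a convex set of functions $\Theta\to[-M,M]$ containing Borel functions $F_1,F_2,\ldots$ Suppose that for every sequence $G_k\in\cC$ and every $\epsilon>0$, some $G\in\cC$ satisfies $G\le\limsup_kG_k+\epsilon$ on $\Theta$. Then
\[
\inf_{G\in\cC}\sup_{\theta\in\Theta}G(\theta)\le\sup_{\pi\in\Delta(\Theta)}\inf_k\int F_k\,d\pi .
\]
\end{theorem}

\begin{proof}
The map $F=(F_k)_k:\Theta\to[-M,M]^\N$ is Borel. Its image is therefore analytic, and equals $\tau(\N^\N)$ for a continuous $\tau$. For nonempty $E\subseteq\N^\N$ put
\[
c(E)=\inf_{G\in\cC}\sup\{G(\theta):F(\theta)\in\tau(E)\}.
\]
If $E_k$ increases to $E$, then $c(E)=\sup_kc(E_k)$. To see this, apply the hypothesis to functions $G_k$ that are $\epsilon$-optimal for $E_k$.

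Fix $u<c(\N^\N)$. By this continuity, we can choose $m_1,m_2,\ldots$ in turn so that each $E_j=\{\alpha:\alpha_i\le m_i\text{ for }i\le j\}$ has $c(E_j)>u$. The set $K=\tau(\bigcap_jE_j)$ is a compact subset of $F(\Theta)$.

Let $\lambda$ be a finitely supported probability vector. Since $\sum_k\lambda_kF_k\in\cC$, there are $\alpha^j\in E_j$ with $\sum_k\lambda_k\tau(\alpha^j)_k>u$. Each coordinate of $\alpha^j$ is bounded in $j$, so a subsequence converges to a point of $\bigcap_jE_j$. Hence $\max_{v\in K}\sum_k\lambda_kv_k\ge u$.

The function $(\rho,\lambda)\mapsto\sum_k\lambda_k\int v_k\,\rho(dv)$ is affine in each argument and continuous in $\rho$ on the compact convex set $\Delta(K)$. By Fan's minimax theorem \cite{Fan}, $\max_\rho$ and $\inf_\lambda$ can be exchanged. So some $\rho\in\Delta(K)$ has $\int v_k\,d\rho\ge u$ for all $k$. By the Jankov--von Neumann theorem, $F$ has a universally measurable right inverse on $K$. The image $\pi$ of $\rho$ under it satisfies $\int F_k\,d\pi\ge u$ for all $k$.
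\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Three lemmas are needed. Under (U), the $f_j$ are the maps in that condition. Under (C), let them be constant maps whose values are dense in $\hY$. Let $q_1,q_2,\ldots:\cX\to\Delta(\hY)$ list the finite rational mixtures of the maps $x\mapsto\delta_{f_j(x)}$.

Under (U), let $K_x$ be the closed convex hull of $\{\ell(a,\cdot):a\in\hY\}$ in $L^1(\nu_x)$. By the Hahn--Banach theorem, $\gamma\in K_x$ if and only if
\begin{equation}\label{eq:hull}
\int\psi\gamma\,d\nu_x\le\sup_a\int\psi\,\ell(a,\cdot)\,d\nu_x\qquad\text{for all bounded Borel }\psi .
\end{equation}
By Fubini's theorem, $g_A(s,\cdot)\in K_x$ for every algorithm $A$ and every $s$.

\begin{lemma}\label{lem:round}
Assume (U). Let $g:\cS\times\cY\to[0,B]$ be universally measurable, with $g(s,\cdot)\in K_x$ almost surely under every $Q_w$. For each $\epsilon>0$ there is a universally measurable $J:\cS\to\N$ such that $A(s)=q_{J(s)}(x)$ satisfies $R(A,w)\le\int g\,dQ_w+\epsilon$ for all $w\in\cW$. If $g$ is Borel, so is $J$.
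\end{lemma}

\begin{proof}
For $\eta>0$, let $J(s)$ be the least $j$ with $\int|g(s,y)-g_{q_j}(s,y)|\,\nu_x(dy)<\eta$, and let $J(s)=1$ if there is none. This map has the stated measurability. By the density assumption in (U), such a $j$ exists almost surely under every $Q_w$. Splitting according to whether $p_w(x,y)\le r$ gives
\[
\int|g-g_A|\,dQ_w\le r\eta+B\,w\{p_w>r\}.
\]
Choose $r$ large, using \eqref{eq:UI}, and then $\eta$ small.
\end{proof}

\begin{lemma}\label{lem:dense}
Assume (C) or (U). There is a countable set $\cD_n$ of Borel algorithms such that, for every prior $\pi$,
\[
\inf_{A\in\cD_n}\int R(A,w)\,\pi(dw)=\inf_A\int R(A,w)\,\pi(dw).
\]
Moreover, $R^*$ is Borel on $\cW$.
\end{lemma}

\begin{proof}
Fix a countable algebra generating the Borel sets of $\cS$. Let $\cD_n$ consist of the algorithms $q_{J(s)}(x)$ for which $J$ takes finitely many values and has its level sets in this algebra.

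Fix $\pi$ and $A$. There are algorithms $q_{J(s)}(x)$, with $J$ universally measurable, whose average risk exceeds that of $A$ by arbitrarily little. Under (U) this is Lemma~\ref{lem:round}. Under (C), let $J_i(s)$ index the first $q_j$ within distance $1/i$ of $A(s)$ in the compact metric space $\Delta(\hY)$. The corresponding losses converge pointwise to $g_A$, and bounded convergence applies.

Any such $J$ agrees with one of the maps allowed in $\cD_n$ outside a set of arbitrarily small probability under $\int Q_w\,\pi(dw)$. This proves the first claim. Taking $n=0$ and $\pi=\delta_w$ gives $R^*(w)=\inf_{A\in\cD_0}R(A,w)$, a countable infimum of Borel functions.
\end{proof}

\begin{lemma}\label{lem:merge}
Assume that a medial limit $\Lambda$ exists and that (C) or (U) holds. For all algorithms $A_1,A_2,\ldots$ and all $\epsilon>0$, there is an algorithm $A$ with
\begin{equation}\label{eq:merge}
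R(A,w)\le\limsup_kR(A_k,w)+\epsilon\qquad\text{for all }w\in\cW .
\end{equation}
Under (C), one can take $\epsilon=0$, with $A$ not depending on the loss.
\end{lemma}

\begin{proof}
The function $g=\Lambda((g_{A_k})_k)$ is universally measurable, and \eqref{eq:medial} gives $\int g\,dQ_w\le\limsup_kR(A_k,w)$.

Under (C), the map $\phi\mapsto\Lambda((\int\phi\,dA_k(s))_k)$ is a positive normalized linear functional on the continuous functions on $\hY$. By the Riesz theorem it defines $A(s)\in\Delta(\hY)$. Integrals of countably many $\phi$ generate the Borel sets of $\Delta(\hY)$, so $A$ is universally measurable. Taking $\phi=\ell(\cdot,y)$ shows that $g_A=g$.

Under (U), each $g_{A_k}(s,\cdot)$ satisfies \eqref{eq:hull}. Since $\Lambda$ is linear and commutes with integration against $\nu_x$, so does $g(s,\cdot)$. Now apply Lemma~\ref{lem:round}.
\end{proof}

We can now prove Theorem~\ref{thm:main}.

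\begin{proof}
We apply Theorem~\ref{thm:abstract} to $\Theta=\cW$ and the set $\cC$ of all functions $e(A,\cdot)$.

\noindent\textbf{(Convexity)} A mixture of algorithms is an algorithm, and $e$ is bounded and affine in $A$.

\noindent\textbf{(Borel members)} Let the $F_k$ list the functions $e(A,\cdot)$ with $A\in\cD_n$. They are Borel by Lemma~\ref{lem:dense}.

\noindent\textbf{(Upper limits)} The remaining hypothesis is Lemma~\ref{lem:merge}.

It follows that $\Vup\le\sup_\pi\inf_{A\in\cD_n}\EX_\pi[e(A,W)]$, and the right side is $\Vlo$ by Lemma~\ref{lem:dense}. Under (C), Lemma~\ref{lem:merge} applied to a minimizing sequence gives a minimax algorithm. The only properties of $R^*$ used are that it is bounded and Borel.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:zfc}}
The medial limit is replaced by forward convex combinations, a standard device (see \cite{DS}). We choose them measurably in the input marginal.

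\begin{proof}
In the informed game, replace $\cS$ by $\Delta(\cX)\times\cZ^n\times\cX$ and $Q_w$ by $\delta_{w_X}\otimes w^{\otimes(n+1)}$. Lemmas~\ref{lem:round} and~\ref{lem:dense} hold with the same proofs. The Bayesian value of the informed game is at most $\Vlo$, because the extra input can be ignored. So in both parts it suffices to prove \eqref{eq:merge} for Borel $A_k$, with $A$ Borel. Theorem~\ref{thm:abstract}, applied to the excess risks of Borel algorithms, then concludes as before.

\noindent\textbf{(Reference measures)} In (a), let $\mu$ be a dominating probability measure and put $P(s)=\mu_X$. In (b), let $P(s)$ be the first coordinate of $s$. Under (U), use the kernel $\nu$ of that condition. Otherwise use the disintegration $\mu=\mu_X\otimes\nu$ in (a) and the given kernel in (b). Let $M_P=(P\otimes\nu)^{\otimes(n+1)}$, with the extra coordinate set to $P$ in (b). Then $Q_w\ll M_P$, where $P=\mu_X$ in (a) and $P=w_X$ in (b).

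\noindent\textbf{(Convergent mixtures)} For a finitely supported rational probability vector $\lambda$, put $g_\lambda=\sum_k\lambda_kg_{A_k}$. Write $\|\cdot\|_P$ for the norm of $L^2(M_P)$. Let $d_i(P)$ be the infimum of $\|g_\lambda\|_P^2$ over $\lambda$ supported in $[i,\infty)$. These Borel functions increase to a finite limit $d(P)$.

Let $i_j(P)$ be the least $i\ge j$ with $d_i(P)>d(P)-4^{-j}$; it is nondecreasing in $j$. Let $\lambda^j(P)$ be the first $\lambda$, in a fixed enumeration, that is supported in $[i_j(P),\infty)$ and has $\|g_\lambda\|_P^2<d(P)+4^{-j}$. These choices are Borel in $P$. The midpoint of $\lambda^j$ and $\lambda^{j+1}$ is supported in $[i_j,\infty)$, so the parallelogram law gives
\[
\|g_{\lambda^j}-g_{\lambda^{j+1}}\|_P^2\le4(d+4^{-j})-4(d-4^{-j})=8\cdot4^{-j}.
\]
Thus the Borel algorithms $A'_j(s)=\sum_k\lambda^j_k(P(s))A_k(s)$ have losses $g_{A'_j}$ converging $M_P$-almost everywhere to $g=\limsup_jg_{A'_j}$. Under $Q_w$, the weights are almost surely constant and supported in $[j,\infty)$. Hence
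\[
\int g\,dQ_w=\lim_jR(A'_j,w)\le\limsup_kR(A_k,w).
\]

\noindent\textbf{(The algorithm)} Under (U), Fubini's theorem shows that $g_{A'_j}(s,\cdot)\to g(s,\cdot)$ in $L^1(\nu_x)$ for almost every $s$. So $g(s,\cdot)\in K_x$, and Lemma~\ref{lem:round} applies. Under (C), the cluster points of $(A'_j(s))_j$ form a nonempty compact set. Its distance from a fixed $q\in\Delta(\hY)$ is $\liminf_j\mathrm{dist}(q,A'_j(s))$, which is Borel in $s$. The Kuratowski--Ryll-Nardzewski theorem \cite[Thm.~12.13]{Kechris} therefore gives a Borel choice $A(s)$ of a cluster point. By continuity of the loss, $g_A=g$ wherever $g_{A'_j}$ converges.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}
For a bounded function $F$, let $\int^*F\,d\rho$ be the infimum of $\int G\,d\rho$ over bounded Borel $G\ge F$. This upper integral is monotone and subadditive. For Borel $T$, the definition and Fubini's theorem give
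\begin{equation}\label{eq:outer}
\int^*F\circ T\,d\rho\le\int^*F\,d(\rho\circ T^{-1}),\qquad
\int^*\!\!\int^*F(t,u)\,\rho'(du)\rho(dt)\le\int^*F\,d(\rho\otimes\rho').
\end{equation}
Call $\rho\in\Delta(\cT)$ \emph{$\delta$-small} if $\int t_k\,d\rho\le\delta$ for all $k$. For a positive linear functional $m$ on the bounded sequences, define
\[
a_\delta(m)=\sup_{\rho\ \delta\text{-small}}\int^*m\,d\rho,\qquad a(m)=\lim_{\delta\downarrow0}a_\delta(m).
\]
Both quantities are monotone in $m$. Operations on sequences are coordinatewise, and $\one$ is the constant sequence.

The next lemma is the main step. It is similar in spirit to the Fremlin--Talagrand decomposition of an additive functional into a measurable and a purely nonmeasurable part \cite{FT}, which concerns one fixed measure. Its last step is close to the characterizations of medial limits in \cite[\S538]{Fremlin}.

\begin{lemma}[Amplification]\label{lem:amplify}
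If some generalized limit $m_0$ has $a(m_0)<1$, then a medial limit exists.
\end{lemma}

\begin{proof}
\textbf{(One reduction)} We claim that for every positive $m$ and every $\kappa>0$ there is a linear $m'$ with
\begin{equation}\label{eq:reduce}
0\le m'\le m,\qquad a(m')\le\kappa,\qquad m'(\one)\ge m(\one)-a(m)-\kappa .
\end{equation}
Write $\alpha=a(m)$, and choose $\eta>0$ so small that $5\eta<\kappa(\kappa-4\eta)/(\alpha+\kappa)$. Choose $\delta$ with $a_{2\delta}(m)\le\alpha+\eta$. Then choose a $\delta$-small $\rho$ with
\begin{equation}\label{eq:nearopt}
\int^*m\,d\rho\ge\alpha-\eta .
\end{equation}
For $t,u\in\cT$ put $t\oplus u=t+(\one-t)u\in\cT$. If $\rho'$ is $\delta$-small, the law of $t\oplus u$ under $\rho\otimes\rho'$ is $2\delta$-small. By \eqref{eq:outer},
\begin{equation}\label{eq:union}
\int^*\!\!\int^*m(t\oplus u)\,\rho'(du)\rho(dt)\le\alpha+\eta .
\end{equation}

Let $0\le m'\le m$. Since $t\oplus u$ dominates both $t$ and $u$, we have $m(t\oplus u)\ge(m-m')(t)+m'(u)$. Taking the supremum over $\rho'$ in \eqref{eq:union} gives $\int^*(m-m')\,d\rho+a(m')\le\alpha+\eta$. By subadditivity and \eqref{eq:nearopt},
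\begin{equation}\label{eq:uniform}
\int^*m'\,d\rho\ge a(m')-2\eta\qquad\text{for all }0\le m'\le m .
\end{equation}

For $t\in\cT$ define $m_t(u)=m((\one-t)u)$. Then $0\le m_t\le m$ and $m(t\oplus u)=m(t)+m_t(u)$. Take $\rho'=\rho$ in \eqref{eq:union}, and apply \eqref{eq:uniform} to the inner integral. This yields
\[
\int^*\big[m(t)+a(m_t)\big]\,\rho(dt)\le\alpha+3\eta .
\]
Let $G$ be a Borel majorant of this integrand with $\int G\,d\rho\le\alpha+4\eta$, and let $E=\{G\le\alpha+\kappa\}$. Markov's inequality gives $\rho(E)\ge(\kappa-4\eta)/(\alpha+\kappa)$.

If $a(m_t)>\kappa$ for all $t\in E$, then $m\le G-\kappa\one_E$ on $\cT$. By \eqref{eq:nearopt} this forces $\kappa\rho(E)\le5\eta$, contrary to the choice of $\eta$. So some $t\in E$ has $a(m_t)\le\kappa$. It also has $m(t)\le\alpha+\kappa$, and $m'=m_t$ satisfies \eqref{eq:reduce}.

\noindent\textbf{(Iteration)} Choose $\kappa_i>0$ with $2\sum_i\kappa_i<1-a(m_0)$. Repeated use of \eqref{eq:reduce} gives $m_0\ge m_1\ge\cdots\ge0$ with $a(m_i)\le\kappa_i$ for $i\ge1$ and
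\[
m_i(\one)\ge1-a(m_0)-2\sum_j\kappa_j>0 .
\]
The pointwise limit $m_\infty$ is linear and positive, with $m_\infty(\one)>0$. By monotonicity, $a(m_\infty)=0$. Since $0\le m_\infty\le m_0$, it vanishes on finitely supported sequences. Hence $\Lambda=m_\infty/m_\infty(\one)$ is a generalized limit with $a(\Lambda)=0$.

\noindent\textbf{(Measurability)} Let $\rho\in\Delta(\cT)$ be arbitrary, with mean sequence $\bar t$. Let $t^1,\ldots,t^N$ be independent with law $\rho$, and put $\xi=|N^{-1}\sum_it^i-\bar t|\in\cT$. By the variance bound, the law of $\xi$ is $N^{-1/2}$-small. For either sign, positivity gives
\[
\pm\frac1N\sum_{i=1}^N\Lambda(t^i)\le\pm\Lambda(\bar t)+\Lambda(\xi).
\]
Take upper integrals, and use \eqref{eq:outer} repeatedly on the left and once on the right:
\[
\int^*(\pm\Lambda)\,d\rho\le\pm\Lambda(\bar t)+a_{N^{-1/2}}(\Lambda).
\]
The last term tends to zero as $N\to\infty$. So the upper and lower integrals of $\Lambda$ both equal $\Lambda(\bar t)$. Therefore $\Lambda$ is measurable for the completion of $\rho$ and satisfies \eqref{eq:medial}.
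\end{proof}

We are now ready to prove Theorem~\ref{thm:converse}.

\begin{proof}
\textbf{(Part a)} Let $A_k$ predict $0$ at $\circ$. At $t\in\cT$, it repeats the label of the first training input that lies in $\cT$. If there is none, it predicts $1$ with probability $t_k$. For the distribution $w$ given by $(j,\rho,b)$,
\[
\limsup_ke(A_k,w)\le\tfrac1j\big(1-\tfrac1j\big)^n\epsilon_j\le e^{-n/j-j-2}\le e^{-2-2\sqrt n}.
\]
By the reverse Fatou lemma, $\inf_k\EX_\pi[e(A_k,W)]\le e^{-2-2\sqrt n}$ for every prior. The strict inequality in (a) follows from $e^{2\sqrt n}\ge1+2n$.

\noindent\textbf{(Reduction for b and c)} Put $j=n+1$, $\epsilon=\epsilon_j$, and $p=\frac1j(1-\frac1j)^n\ge\frac1{e(n+1)}$, with $0^0=1$. Suppose that $\sup_we(A,w)=\theta p$ for some $A$ and some $\theta<1/2$. Let $\varphi(t)$ be the probability that $A$ predicts $1$ at $t\in\cT$ when all training pairs are $(\circ,0)$. This training sample together with a test input in $\cT$ has probability $p$. Therefore
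\begin{equation}\label{eq:weak}
\int|\varphi-b|\,d\rho\le\theta<\tfrac12\qquad\text{for all $j$-admissible }(\rho,b).
\end{equation}
We show that a medial limit then exists, and that $\varphi$ is not Borel.

\noindent\textbf{(Part b)} The set $L=\{\varphi\le1/2\}$ is universally measurable, and it contains the zero sequence by \eqref{eq:weak}. If $\rho$ is finitely supported on $L$, then \eqref{eq:weak} shows that $(\rho,1)$ is not admissible. So every $u$ in the convex hull of $L$ has $\liminf_ku_k\le1-\epsilon$. For a bounded sequence $v$, define
\[
\Phi(v)=\inf\Big\{\limsup_k(v_k-cu_k)+c(1-\epsilon)\ :\ c\ge0,\ u\in\operatorname{conv}L\Big\}.
\]
Then $\liminf v\le\Phi(v)\le\limsup v$, the functional $\Phi$ is sublinear, and $\Phi\le1-\epsilon$ on $L$. The Hahn--Banach theorem gives a linear $m_0\le\Phi$. It is a generalized limit, and $m_0\le1-\epsilon\one_L$ on $\cT$.

If $\rho$ is $\epsilon$-small, then $(\rho,0)$ is admissible, so $\rho(L)\ge1-2\theta$ by \eqref{eq:weak} and Markov's inequality. Hence $a(m_0)\le1-\epsilon(1-2\theta)<1$, and Lemma~\ref{lem:amplify} provides a medial limit.

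\noindent\textbf{(Part c)} Suppose that $\varphi$ is Borel. In $\{0,1\}^\N$, let $G_0=\{u:\varphi(u)\ge1/2\}$ and $G_1=\{u:\varphi(\one-u)\le1/2\}$. The sets $G_0$ and $\one-G_1$ cover the space, so some $G_b$ is nonmeager. Being Borel, it is comeager in a cylinder. Hence the set $\tilde G$ of finite modifications of its members is comeager.

Take an integer $N\ge1/\epsilon$. For each $i\le N$, the map sending a coloring in $\{1,\ldots,N\}^\N$ to the indicator of its $i$th color class is continuous and open. The preimage of $\tilde G$ is thus comeager, and some coloring has all $N$ indicators in $\tilde G$. This gives $u^1,\ldots,u^N\in G_b$ with $\sum_iu^i_k=1$ for all large $k$. Let $\rho$ be the empirical measure of the $u^i$ if $b=0$, and of the $\one-u^i$ if $b=1$. Then $(\rho,b)$ is admissible and $\int|\varphi-b|\,d\rho\ge1/2$, contradicting \eqref{eq:weak}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:when}}
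\begin{proof}
\textbf{(Part a)} Since $p\log p\ge-1/e$, we have $w\{p_w>r\}\log r\le\mathrm{KL}(w\|w_X\otimes\nu)+1/e$ for $r>1$. This gives \eqref{eq:UI}. The space $L^1(\nu)$ is separable, so constant maps $f_j$ suffice.

\noindent\textbf{(Part b)} Disintegrate $\mu=\mu_X\otimes\nu$. Let $h_w=dw/d\mu$ and $\bar h_w(x)=\int h_w(x,y)\,\nu_x(dy)$, so that $p_w=h_w/\bar h_w$. Then
\[
w\{p_w>r\}\le w\{h_w>\sqrt r\}+w_X\{\bar h_w<1/\sqrt r\}\le w\{h_w>\sqrt r\}+1/\sqrt r,
\]
which gives \eqref{eq:UI}. Let $\psi_i$ list the rational simple functions on a countable algebra generating the Borel sets of $\cY$. They are dense in every $L^1(\nu_x)$. The sets
\[
E_{ik}=\{(x,a):\|\ell(a,\cdot)-\psi_i\|_{L^1(\nu_x)}<1/k\}
\]
are Borel. Apply the Jankov--von Neumann theorem, extend the selector by a constant, and modify it on a $\mu_X$-null set. This gives Borel maps $f_{ik}$ with $(x,f_{ik}(x))\in E_{ik}$ for $\mu_X$-almost every $x$ in the projection of $E_{ik}$. Outside one null set, every $\ell(a,\cdot)$ is within $2/k$ of some $\ell(f_{ik}(x),\cdot)$, as required.

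\noindent\textbf{(Compact families)} A family that is compact in total variation is weakly compact, and hence Borel. If $(w_i)$ is dense in it for total variation, then $\mu=\sum_i2^{-i}w_i$ dominates it. The densities form a compact subset of $L^1(\mu)$, so they are uniformly integrable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:info}}
\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:zfc}, it suffices to bound $\Vlo$. Fix a prior with $I=I(W;Y|S)<\infty$.

For (a), the posterior mean has average excess risk $\EX\|\EX[Y|W,S]-\EX[Y|S]\|^2$. The means of two laws on the ball differ by at most $2\sqrt B$ times their total variation distance. Pinsker's inequality now gives the bound $2BI$.

For (b) and (c) we use posterior sampling, as in \cite{XR}. Let $A_w$ be the first member of $\cD_0$ with $R(A_w,w)<R^*(w)+B\epsilon$. Given $S$, draw $W'$ from the posterior, independently of $(W,Y)$, and predict with $A_{W'}$. Put $\alpha=\EX[g_{A_W}(X,Y)]/B$ and $\beta=\EX[g_{A_{W'}}(X,Y)]/B$. The average excess risk is at most $B(\beta-\alpha+\epsilon)$.

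The divergence between the laws of $(W,S,Y)$ and $(W',S,Y)$ is $I$. By data processing, the binary divergence satisfies $d(\alpha\|\beta)\le I$. Pinsker's inequality gives $\beta-\alpha\le\sqrt{I/2}$, which proves (c) as $\epsilon\to0$. In (b) we have $\alpha\le\epsilon$ and
\[
I\ge(1-\alpha)\log\frac1{1-\beta}-h_2(\alpha).
\]
So the upper limit of $\beta$ as $\epsilon\to0$ is at most $1-e^{-I}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vc}}
\begin{proof}
The label is determined by $(W,X)$, so $I(W;Y|S)=H(Y|S)$.

\noindent\textbf{(Upper bound)} The one-inclusion graph algorithm errs with probability at most $D/(n+1)$ under every $w\in\cW_\cH$ \cite{HLW}. It is universally measurable, because it depends only on the labels, the order of the inputs in a fixed Borel ordering, and the trace of $\cH$ on the inputs. Fano's inequality gives $H(Y|S)\le h_2(D/(n+1))$, and $h_2(u)\le u\log(e/u)$.

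\noindent\textbf{(The family)} Let $\cX=\{\circ\}\cup(\{1,\ldots,D\}\times\N)$. Let $\cH$ consist of the functions that equal $1$ at exactly one point of each row $\{i\}\times\N$ and vanish elsewhere. Its VC-dimension is $D$.

For $n+1\ge2D$, put $p=1/(2(n+1))$ and $q=\lceil\sqrt{(n+1)/D}\rceil\ge2$. Let $P_n$ give mass $p$ to each of the first $q$ points of each row, and the remaining mass to $\circ$. This is possible because $Dqp\le\sqrt{D/(n+1)}<1$. Let $\cW_n$ consist of the $q^D$ distributions with marginal $P_n$ whose positive points are among these points. Each $\cW_n$ is finite, and its members approach $\delta_{(\circ,0)}$ in total variation as $n\to\infty$. Hence $\cW=\{\delta_{(\circ,0)}\}\cup\bigcup_n\cW_n$ is compact.

\noindent\textbf{(Lower bound)} Use the uniform prior $\pi_n$ on $\cW_n$. Let $E$ be the event that $Y=1$ and $X$ is not a training input. On $E$, let $U$ be the number of points, among the first $q$ in the row of $X$, that are not training inputs. Given $S$, the positive point of that row is uniform on these $U$ points. So the observed label has posterior probability $1/U$. By concavity, $\log U\ge(U-1)\log q/(q-1)$.

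There are $D$ positive points, each with $q-1$ other points in its row. Two given points are both absent from the training sample with probability $(1-2p)^n\ge1/e$. Therefore
\[
H(Y|S)\ge\frac{\log q}{q-1}\,\EX[\one_E(U-1)]=Dp(1-2p)^n\log q\ge\frac1{4e}\,\frac D{n+1}\log\frac{n+1}D .
\]

\noindent\textbf{(A fixed prior)} Let $n_j+1=D\,2^{4^j}$ and $\pi=\sum_{j\ge1}2^{-j}\pi_{n_j}$. Conditioning on the mixture index cannot increase entropy. So at $n=n_j$, the prior $\pi$ gives $(n+1)H(Y|S)\ge2^jD\log2/(4e)$, which is unbounded in $j$.
\end{proof}

\subsection{A minimax theorem for unbounded losses}
The next result covers, for example, the squared loss with $\cY=\mathbb R$ and $\hY=[-\infty,\infty]$.

\begin{theorem}\label{thm:unbounded}
Assume that a medial limit exists. Let $\hY$ be a compact metric space, and let $\ell:\hY\times\cY\to[0,\infty]$ be the increasing limit of bounded nonnegative Borel losses $\ell_j$ satisfying (C). If $\cW$ is analytic and $R^*$ is finite on $\cW$, then $\Vup=\Vlo$, and a minimax algorithm exists.
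\end{theorem}

\begin{proof}
Write $R_j$ and $R_j^*$ for the risks under $\ell_j$. Given algorithms $A_j$, Lemma~\ref{lem:merge} provides one $A$ with $R_i(A,w)\le\limsup_jR_i(A_j,w)$ for all $i$ and $w$. Since $R_i\le R_j$ for $j\ge i$, monotone convergence gives
\begin{equation}\label{eq:unb}
R(A,w)\le\limsup_jR_j(A_j,w).
\end{equation}
Take $n=0$ and predictors that are $1/j$-optimal for $\ell_j$ at a fixed $w$. Then \eqref{eq:unb} shows that $R^*=\sup_jR_j^*$, so $R^*$ is Borel.

We may assume $\Vlo<\infty$. For large $j$, the set $\{w\in\cW:R^*(w)\le j\}$ is nonempty and analytic. Apply Theorem~\ref{thm:main} to it, with the loss $\ell_j$ and with $R^*$ in place of $R_j^*$. Since $R_j\le R$, we obtain $A_j$ with $R_j(A_j,w)\le R^*(w)+\Vlo$ on this set. By \eqref{eq:unb}, one algorithm has $e(A,w)\le\Vlo$ for all $w\in\cW$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{XR} A. Xu and M. Raginsky, ``Minimum excess risk in Bayesian learning,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
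\bibitem{RD} H. Hafez-Kolahi, B. Moniri, S. Kasaei, and M. Soleymani Baghshah, ``Rate-distortion analysis of minimum excess risk in Bayesian learning,'' in \emph{Proc. ICML}, 2021.
\bibitem{HMK} H. Hafez-Kolahi, B. Moniri, and S. Kasaei, ``Information-theoretic analysis of minimax excess risk,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023; arXiv:2202.07537.
\bibitem{Wald} A. Wald, \emph{Statistical Decision Functions}. Wiley, 1950.
\bibitem{LeCam} L. Le Cam, \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem{KK} I. Klein and G. K\"ostenberger, ``Can the $L^1$-$L^\infty$ duality be restored for non-dominated families of probability measures?'' arXiv:2605.04912, 2026.
\bibitem{DRS} H. Duanmu, D. M. Roy, and D. Schrittesser, ``Statistical minimax theorems via nonstandard analysis,'' arXiv:2212.13250.
\bibitem{LRR} M. Larsson, J. Ruf, and A. Ramdas, ``A complete characterization of testable hypotheses,'' arXiv:2601.05217, 2026.
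\bibitem{Tal} M. Talagrand, ``Separation of orthogonal sets of measures (results of G. Mokobodzki),'' in \emph{Abstracta, 9th Winter School on Abstract Analysis}, Prague, 1981, pp.~173--175.
\bibitem{Nutz} M. Nutz, ``Superreplication under model uncertainty in discrete time,'' \emph{Finance Stoch.}, vol.~18, 2014.
\bibitem{BCK} D. Bartl, P. Cheridito, and M. Kupper, ``Robust expected utility maximization with medial limits,'' \emph{J. Math. Anal. Appl.}, vol.~471, 2019.
\bibitem{BS} D. P. Bertsekas and S. E. Shreve, \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.
\bibitem{Kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{Meyer} P.-A. Meyer, ``Limites m\'ediales, d'apr\`es Mokobodzki,'' in \emph{S\'eminaire de Probabilit\'es VII}. Springer, 1973.
\bibitem{Larson} P. B. Larson, ``The filter dichotomy and medial limits,'' \emph{J. Math. Log.}, vol.~9, pp.~159--165, 2009.
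\bibitem{Normann} D. Normann, ``Martin's axiom and medial functions,'' \emph{Math. Scand.}, vol.~38, 1976.
\bibitem{BD} S. Ben-David, P. Hrube\v{s}, S. Moran, A. Shpilka, and A. Yehudayoff, ``Learnability can be undecidable,'' \emph{Nature Mach. Intell.}, vol.~1, 2019.
\bibitem{Blackwell} D. Blackwell, ``There are no Borel SPLIFs,'' \emph{Ann. Probab.}, vol.~8, 1980.
\bibitem{HKS} D. Haussler, M. Kearns, and R. E. Schapire, ``Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension,'' \emph{Mach. Learn.}, vol.~14, pp.~83--113, 1994.
\bibitem{HLW} D. Haussler, N. Littlestone, and M. K. Warmuth, ``Predicting $\{0,1\}$-functions on randomly drawn points,'' \emph{Inf. Comput.}, vol.~115, 1994.
\bibitem{FF} Y. Fogel and M. Feder, ``Leave-one-out learning with log-loss,'' arXiv:2511.12718, 2025.
\bibitem{Choquet} G. Choquet, ``Forme abstraite du th\'eor\`eme de capacitabilit\'e,'' \emph{Ann. Inst. Fourier}, vol.~9, 1959.
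\bibitem{Fan} K. Fan, ``Minimax theorems,'' \emph{Proc. Nat. Acad. Sci. USA}, vol.~39, 1953.
\bibitem{DS} F. Delbaen and W. Schachermayer, ``A general version of the fundamental theorem of asset pricing,'' \emph{Math. Ann.}, vol.~300, 1994.
\bibitem{FT} D. H. Fremlin and M. Talagrand, ``A decomposition theorem for additive set-functions, with applications to Pettis integrals and ergodic means,'' \emph{Math. Z.}, vol.~168, 1979.
\bibitem{Fremlin} D. H. Fremlin, \emph{Measure Theory, Vol.~5: Set-Theoretic Measure Theory}. Torres Fremlin, 2008.
\end{thebibliography}

\end{document}
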